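# The limit points of filter methods for nonlinear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical theorems on SQP-filter methods provide one first-order critical limit point. We ask when all limit points are critical, and when there is only one, for the trust-region method of Fletcher, Gould, Leyffer, Toint and Wächter and the line-search method of Wächter and Biegler. We give an everywhere regular polynomial problem on which both methods accept every Newton step from an open set of starting points, yet have a non-critical limit point. We then prove that all limit points of a bounded run are critical under three conditions: they satisfy the Mangasarian–Fromovitz condition, restoration moves at most a multiple of the infeasibility, and the model Hessians are bounded and uniformly positive definite on the nullspace of the equality Jacobian. Under the same conditions and for analytic data, the iterates converge if the switching exponent is at least one (trust region) or equal to one (line search). For every other exponent, including IPOPT's default, suitably chosen model Hessians produce a whole segment of limit points on a polynomial problem.

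**Keywords:** Nonlinear optimization, filter methods, SQP, global convergence, Łojasiewicz inequality.

## Context

Gould, Robinson and Toint (2011) proved that, under a rank condition and away from infeasible stationary points, the trust-funnel method has only critical limit points. They remarked that no such theorem was available for filter algorithms. We show that for the standard algorithms it is false, locate the cause, and prove what remains true. The cause is the situation that made their corrigendum necessary: a long tangential step accompanied by a very short normal step.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0, \tag{1.1}$$

where $f$ and the $m$ constraints are twice continuously differentiable. A point is *critical* if it satisfies the Karush–Kuhn–Tucker conditions. It is *regular* if it is feasible and satisfies the Mangasarian–Fromovitz constraint qualification.

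Filter methods were introduced by Fletcher and Leyffer (2002). Their convergence was analysed by Fletcher, Leyffer and Toint (2002*b*), by Fletcher, Gould, Leyffer, Toint and Wächter (2002*a*), and by Wächter and Biegler (2005*a*), whose method underlies IPOPT. In each case the conclusion is the existence of one critical limit point. Since these methods have no monotone merit function, the usual arguments for improving on this do not apply.

This paper has three main results. The first is negative (Theorem 3.2). On a polynomial problem whose only critical point is its global minimizer, a filter can accept the exact Newton steps for ever while they alternate between neighbourhoods of this minimizer and of a non-critical point. No restoration is involved, and the starting points form an open set.

The second result identifies the obstruction (Theorem 4.7). For bounded runs with bounded model Hessians, every regular limit point is critical as soon as the *increases* of $f$ in single iterations vanish at a very mild rate. When the limit points are regular and restoration is local, this holds for uniformly convex models. For the trust-region method it also holds for indefinite models, at the price of one extra test (Corollary 4.8).

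The third result concerns the iterates themselves. With analytic data, regular limit points, uniformly convex models and local restoration, they have finite length for an exactly determined range of switching exponents (Theorems 4.12 and 4.13). The main idea is that filter entries of comparable infeasibility have well-separated objective values, all close to a critical value, so that there is room for only a few of them.

The closest earlier results are by Gonzaga, Karas and Vanti (2003) and Karas, Oening and Ribeiro (2008). They obtain criticality of all limit points for inexact-restoration algorithms, with an enlarged and a slanting filter respectively. We borrow from that line of work the strategy of first showing that the objective values converge. Wächter and Biegler (2005*a*) already observed that an unrestricted restoration phase prevents a stronger conclusion for their method. Convergence of iterates through the inequality of Łojasiewicz (1963) goes back to Absil, Mahony and Andrews (2005) for descent methods, and to Bolte and Pauwels (2016) for SQP methods with a monotone merit function. We know of no such result for a filter method.

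Section 2 states the two algorithms and Section 3 gives the first example. Section 4 contains the convergence theory and Section 5 some conclusions.

## 2 Two filter algorithms

### 2.1 Normal and tangential steps

We measure infeasibility by $\theta(x)=\|(c_{\mathcal E}(x),\max[c_{\mathcal I}(x),0])\|$. We write $f_k,\theta_k,c_k,g_k,J_k$ for the values of $f,\theta,c,\nabla f$ and the Jacobian at $x_k$. The model of the change in $f$ is

$$m_k(s)=\langle g_k,s\rangle+\tfrac12\langle s,H_ks\rangle ,$$

with $H_k$ symmetric. A step is *linearly feasible* if it satisfies the constraints linearized at $x_k$. The *normal step* $n_k$ is the shortest such step, if one exists. Tangential steps belong to the closed convex set $\mathcal C_k=\{t\mid n_k+t\text{ is linearly feasible}\}$, which contains $0$.

With $g_k^{\rm N}=g_k+H_kn_k$, we define the criticality measure $\chi_k\ge0$ by

$$\tfrac12\chi_k^2=\max_{t\in\mathcal C_k}\big[-\langle g_k^{\rm N},t\rangle-\tfrac12\|t\|^2\big]. \tag{2.1}$$

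Without inequalities, $\chi_k$ is the norm of the projection of $g_k^{\rm N}$ onto the nullspace of $J_k$. The maximizer $t_k^*$ satisfies

$$\|t_k^*\|^2\le-\langle g_k^{\rm N},t_k^*\rangle\le\chi_k^2. \tag{2.2}$$

The tangential decrease $\delta^t=m_k(n_k)-m_k(n_k+t)$ therefore obeys

$$\delta^t\ge\tfrac12\tau\chi_k^2\qquad\text{for } t=\tau t_k^*,\quad 0\le\tau\le 1/(1+\|H_k\|). \tag{2.3}$$

### 2.2 The filter

Fix $\beta\in(0,1)$ and $\gamma>0$. A point $x$ is *acceptable for $x_j$* if

$$\theta(x)\le\beta\theta_j\quad\text{or}\quad f(x)\le f_j-\gamma\theta_j. \tag{2.4}$$

The filter is a set of past iterates, initially empty. A point is *acceptable for the filter* if it is acceptable for each of them.

### 2.3 The algorithms

Both algorithms stop if $\theta_k=\chi_k=0$. Rejected trials form an inner loop, so that $k$ counts changes of iterate. We fix $0<\gamma_0\le\gamma_1<1$, $0<\eta_1\le\eta_2<1$ and $\kappa_\theta>0$.

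> **Algorithm 2.1: Trust-region filter method (iteration $k$)**
>
> The constants satisfy $\kappa_\Delta,\mu\in(0,1)$, $\kappa_\mu>0$, $0<\kappa_t\le\frac12(1-\kappa_\Delta)$ and $\psi>\nu:=1/(1+\mu)$. A radius $\Delta$ is given.
>
> **Step 1: Compatibility.** Go to Step 5 unless $n_k$ exists and
> $$\|n_k\|\le\kappa_\Delta\Delta\min[1,\kappa_\mu\Delta^\mu]. \tag{2.5}$$
>
> **Step 2: Trial step.** Find $t\in\mathcal C_k$ such that $s=n_k+t$ satisfies $\|s\|\le\Delta$ and
> $$\delta^t\ge\kappa_t\chi_k\min\big[\chi_k/(1+\|H_k\|),\Delta\big]. \tag{2.6}$$
> Set $\delta=-m_k(s)$. The *switching condition* is $\delta\ge\kappa_\theta\theta_k^\psi$. If it holds, set $\rho=(f_k-f(x_k+s))/\delta$.
>
> **Step 3: Tests.** Reject $s$ unless $x_k+s$ is acceptable for the filter and for $x_k$. Also reject it if the switching condition holds and $\rho<\eta_1$. On rejection, multiply $\Delta$ by a factor in $[\gamma_0,\gamma_1]$ and return to Step 1.
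>
> **Step 4: Acceptance.** Set $x_{k+1}=x_k+s$, and add $x_k$ to the filter if the switching condition fails. The next radius is at least $\gamma_0\Delta$. It is at least $\Delta$ if the switching condition holds and $\rho\ge\eta_2$. End the iteration.
>
> **Step 5: Restoration.** Add $x_k$ to the filter. Find $x_{k+1}$ acceptable for the filter, and a radius for which it passes Step 1.

This is the method of Fletcher et al. (2002*a*), with the shortest normal step and a lower bound on the next radius. Condition (2.6) is theirs for equality constraints. With inequalities it uses a different criticality measure, and (2.3) shows that it holds for a multiple of $t_k^*$, hence for the exact subproblem solution.

We shall also consider an optional *ascent test* in Step 3. It rejects $s$ if the switching condition fails and $f(x_k+s)>f_k+\kappa_a\sqrt{\theta_k}$, where $\kappa_a>0$.

> **Algorithm 2.2: Line-search filter method (iteration $k$)**
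>
> The constants satisfy $s_\theta>1$, $s_f\ge1$ and $\eta_1<\frac12$. The matrix $H_k$ is positive definite on the nullspace of the equality Jacobian.
>
> **Step 1: Direction.** If $n_k$ does not exist, go to Step 4. Otherwise let $d=n_k+t$ minimize $m_k$ among linearly feasible steps, and set $\delta=-\langle g_k,d\rangle$ and $\alpha=1$. Choose $\alpha^{\min}\in[0,1)$, positive if $\theta_k>0$, and at most $\kappa_\theta\theta_k^{s_\theta}/\delta^{s_f}$ if $\delta>0$.
>
> **Step 2: Tests.** If $\alpha<\alpha^{\min}$, go to Step 4. The *switching condition* is that $\delta>0$ and $\alpha\delta^{s_f}>\kappa_\theta\theta_k^{s_\theta}$. The point $x_k+\alpha d$ must be acceptable for the filter. If the switching condition holds, it must also satisfy the Armijo condition $f(x_k+\alpha d)\le f_k-\eta_1\alpha\delta$. If not, it must be acceptable for $x_k$. On failure, multiply $\alpha$ by a factor in $[\gamma_0,\gamma_1]$ and repeat Step 2.
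>
> **Step 3: Acceptance.** Set $x_{k+1}=x_k+\alpha d$, and add $x_k$ to the filter if the switching condition fails. End the iteration.
>
> **Step 4: Restoration.** Add $x_k$ to the filter and find $x_{k+1}$ acceptable for the filter.

For equality constraints this is the method of Wächter and Biegler (2005*a*), whose formula for $\alpha^{\min}$ has the stated properties. We define its *switching exponent* as $\psi=s_\theta/s_f$, the power of $\theta_k$ with which $\delta$ is compared when $\alpha=1$. The default in IPOPT is $\psi=1.1/2.3$ (Wächter and Biegler, 2006).

Let $\mathcal H$ be the set of iterations that add $x_k$ to the filter, and $\mathcal F$ the set of the others. Three properties follow from the statements above.

- If $j\in\mathcal H$, every later iterate is acceptable for $x_j$.
- If $\theta_k=0$, then $n_k=0$ and $\delta>0$, so that $k\in\mathcal F$. Hence $\theta_j>0$ for $j\in\mathcal H$.
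- A trial point with $\theta\le\theta_k$ and $f\le f_k$ is acceptable for the filter, because $x_k$ is.

## 3 A non-critical limit point

Define $\varphi(u)=\int_0^u2\tau S(\tau)\,d\tau$, where

$$S(u)=\big[1-(1-u)^{12}\big]^6+10^6u^6(1-u)^{12}.$$

We use four properties of these polynomials: $S(u)>0$ for $u\ne0$; $S(u)=O(u^6)$ near $0$; $S(u)=1+O((u-1)^{12})$ near $1$; and $\varphi(1)\ge10^6/503880>1.9$. Consider the problem in $x=(u,v,w)$,

$$\min\ \varphi(u)+v^4(1+3u)^2-w\quad\text{subject to}\quad c(x)=w+v^2=0. \tag{3.1}$$

Set $q(u)=(1+3u)^2$ and $F(u,v)=\varphi(u)+v^2+v^4q(u)$, so that $f=F-c$. The constraint gradient never vanishes. The equation $\partial_vF=0$ forces $v=0$, and $\partial_uF=0$ then forces $u=0$. Thus the origin is the only critical point, and it is the global minimizer.

We apply Newton's method to the optimality conditions, starting with multiplier $1$ from a point of the open set

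$$\mathcal O=\{x\mid 0<|v|<\bar v,\ \ |u|<|v|<c(x)<|v|^{1/2}\}.$$

**Lemma 3.1** *For $\bar v$ small, the Newton steps $s_k$ exist, the Hessians of the Lagrangian $H_k$ are bounded and positive definite on the nullspace of $J_k$, and*

$$x_{2i}\in\mathcal O,\qquad x_{2i}\to(0,0,0),\qquad x_{2i+1}\to(1,0,0).$$

*Moreover, with $o(1)$ tending to zero with $\bar v$, uniformly in $k$ and $x_0$:*

(i) *$\theta_k=o(1)$, $\theta_{k+1}/\theta_k=o(1)$ and $\|s_k\|=1+o(1)$;*

(ii) *for even $k$, $\langle g_k,s_k\rangle>0$ and $m_k(s_k)>0$;*

(iii) *for odd $k$, $-\langle g_k,s_k\rangle=2+o(1)$, $-m_k(s_k)=1+o(1)$ and $f_k-f_{k+1}=\varphi(1)+o(1)$.*

**Proof.** The Lagrangian $f+c=F$ does not depend on $w$. The multiplier therefore remains $1$, and the first two components $(s_u,s_v)$ of the step form the unconstrained Newton step for $F$. With $N=-\langle\nabla F,(s_u,s_v)\rangle$, we have

$$c(x+s)=s_v^2,\qquad\langle g,s\rangle=c-N,\qquad m(s)=c-\tfrac12N. \tag{3.2}$$

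For bounded $u$ and small $v$, elimination in the Newton equations gives

$$(2+12v^2q)(v+s_v)=v^3(8q-4q's_u), \tag{3.3}$$

$$\big[\varphi''+18v^4+O(v^6)\big]s_u=-\varphi'+3v^4q'+O(v^6). \tag{3.4}$$

The bracket in (3.4) is the Schur complement of $\partial_{vv}F>0$ in $\nabla^2F$.

Let $x_0\in\mathcal O$. Then $\varphi'(u_0)$ and $\varphi''(u_0)$ are $O(v_0^6)$, the bracket is positive, and (3.4) gives $s_u=1+O(|v_0|)$. From (3.2) and (3.3),

$$u_1=1+O(|v_0|),\qquad v_1=-8v_0^3(1+o(1)),\qquad c_1=v_0^2(1+o(1)).$$

Here $N=2v_0^2(1+o(1))<|v_0|<c_0$, which proves (ii).

At $x_1$ we have $\varphi'=2u_1+O(v_0^{12})$ and $\varphi''=2+O(|v_0|^{11})$. The bracket is again positive, and

$$u_2=O(|v_0|^{11}),\qquad v_2=112\,v_1^3(1+o(1)),\qquad c_2=64\,v_0^6(1+o(1)).$$

Now $N=2+o(1)$, which proves (iii). Since $|v_2|$ is of exact order $|v_0|^9$, we have $x_2\in\mathcal O$ and $|v_2|\le\frac12|v_0|$. The displayed estimates give (i), and the lemma follows by induction. □

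**Theorem 3.2** *Fix any admissible constants in Algorithms 2.1 and 2.2, and use the Hessians $H_k$ of Lemma 3.1. In Algorithm 2.1, omit the ascent test, solve the subproblems exactly, start with $\Delta\ge2$ and do not reduce the radius after accepted steps. For $\bar v$ small and every $x_0\in\mathcal O$, both algorithms accept every Newton step on problem (3.1) and never call restoration. The regular non-critical point $(1,0,0)$ is a limit point of their iterates.*

**Proof.** By (i), condition (2.5) holds and the Newton step lies in the trust region. Also by (i), each trial point satisfies the first inequality of (2.4) for all earlier iterates. At even $k$ the switching condition fails by (ii), so that no test on $f$ is made. At odd $k$, (i) and (iii) show that the switching condition holds, that $\rho>1$, and that the Armijo condition holds with $\alpha=1$. Finally, the projected gradient at $(1,0,0)$ has norm $\varphi'(1)=2$. □

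Only (i)–(iii) were used. The same verification applies, with radii at least $2$, to the filter method of Fletcher et al. (2002*b*) and to the funnel test of Kiessling, Leyffer and Vanaret (2024).

The trust funnel of Gould et al. (2011) escapes the example because it resets the tangential step to zero when their (2.30) holds and their (2.31) fails. This instruction cannot be dropped.

**Corollary 3.3** *If that instruction is deleted from the trust-funnel algorithm, the conclusion of Theorem 3.30 of Gould et al. (2011) can fail.*

**Proof.** In their notation, take $\omega_t(t)=t^2$, radii at least $2$, $\hat y_k=1$, and exact normal and tangential steps at every iteration. The projected model gradient has norm at least $(2-o(1))|v_k|>c_k^2$ at even $k$, and $2+o(1)$ at odd $k$. Hence tangential steps are always computed. By (i) and (ii), even iterations are $c$-iterations with $\rho_k^c=1-o(1)$. By (i) and (iii), odd iterations are $f$-iterations with $\rho_k^f>1$. The iterates are thus those of Lemma 3.1. Their boundedness assumptions are met by altering $F$ and the term $v^2$ in $c$ outside a large ball. □

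## 4 Global convergence

### 4.1 Assumptions and preliminaries

We use the following assumptions.

- **AS.1** The run is infinite, its iterates and trial points lie in a compact convex set, and $\{H_k\}$ is bounded.
- **AS.2** There is $\lambda\in(0,1]$ such that $\langle t,H_kt\rangle\ge\lambda\|t\|^2$ for all $k$ and all $t$ in the nullspace of the equality Jacobian at $x_k$.
- **AS.3** Every limit point of $\{x_k\}$ is regular.
- **AS.4** Restoration is *local*: for some $\kappa_r$, $\|x_{k+1}-x_k\|\le\kappa_r\theta_k$ at all sufficiently late restoration iterations.

Throughout this section, AS.1 is in force for both algorithms and AS.2 for Algorithm 2.2. Other assumptions are stated where needed. All results hold with or without the ascent test, unless it is explicitly required.

We write $p_k\lesssim q_k$ if $p_k\le\kappa q_k$ for all large $k$ in the index set considered, with $\kappa$ independent of $k$ and of the trial radius or step size. We divide the filter into levels

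$$\mathcal H_\ell=\{k\in\mathcal H\mid\beta^{\ell+1}<\theta_k\le\beta^\ell\},\qquad\ell\in\mathbb Z.$$

The second part of the next lemma follows the argument of Wächter and Biegler (2005*a*).

**Lemma 4.1** *The values $f_k$, $k\in\mathcal H_\ell$, differ pairwise by more than $\gamma\beta^{\ell+1}$. Moreover, $\theta_k\to0$.*

**Proof.** If $j<k$ belong to $\mathcal H_\ell$, then $\theta_k>\beta\theta_j$, so that $f_k\le f_j-\gamma\theta_j$. This proves the first claim. As $f$ is bounded on the run, each level is finite, and $\theta_k\to0$ along $\mathcal H$ if $\mathcal H$ is infinite.

For $k\in\mathcal F$, the switching condition and the test on $f$ give $f_k-f_{k+1}\ge\kappa\theta_k^p$ for some $\kappa,p>0$. (In Algorithm 2.2, $p=s_\theta$ and we use the boundedness of $\delta$.) This settles the case of finite $\mathcal H$.

Otherwise, suppose that $\theta_k\ge\epsilon>0$ infinitely often. Take such a $k$, so late that $\theta_j<\epsilon$ for all $j\in\mathcal H$ with $j\ge k$. Then $k\in\mathcal F$, and the next index $j\in\mathcal H$ has $f_j\le f_k-\kappa\epsilon^p$. Any $k'>j$ with $\theta_{k'}\ge\epsilon$ has $f_{k'}\le f_j$, by (2.4). Repeating the argument makes $f$ unbounded below, which is impossible. □

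We call an index set $\mathcal K$ *regular* if all limit points of $\{x_k\}_{k\in\mathcal K}$ are regular. We let $y_k$ be multipliers for problem (2.1), so that

$$g_k^{\rm N}+t_k^*+J_k^Ty_k=0. \tag{4.1}$$

Their inequality components are nonnegative, and vanish for linearized constraints that are inactive at $n_k+t_k^*$.

**Lemma 4.2** *On a regular set $\mathcal K$, $n_k$ exists for large $k$ and $\theta_k\lesssim\|n_k\|\lesssim\theta_k$. If also $\chi_k\to0$ along $\mathcal K$, then $y_k$ is bounded along $\mathcal K$ and all limit points of $\{x_k\}_{k\in\mathcal K}$ are critical.*

**Proof.** By the stability theorem of Robinson (1975), each regular point has a neighbourhood in which the constraints linearized at $x$ have a solution of norm at most $\kappa\theta(x)$. Compactness gives the upper bound, and boundedness of $J_k$ gives the lower bound.

If $\chi_k\to0$, then $n_k$ and $t_k^*$ tend to zero. Were $y_k$ unbounded, dividing (4.1) by $\|y_k\|$ would contradict regularity in the limit. We may thus pass to the limit in (4.1) and in the complementarity conditions. □

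We next collect the estimates for a trial step.

**Lemma 4.3** *Let $\mathcal K$ be regular. In Algorithm 2.1,*

$$\theta(x_k+s)\lesssim\|s\|^2,\qquad|f_k-f(x_k+s)-\delta|\lesssim\|s\|^2,\qquad|\delta-\delta^t|\lesssim\theta_k, \tag{4.2}$$

*and the first two bounds do not require regularity. Moreover, $\Delta\gtrsim\theta_k^\nu$ if (2.5) holds, and $\Delta\lesssim\theta_k^\nu$ if it fails. Under AS.2, both algorithms have $\|t\|\lesssim\chi_k$. In Algorithm 2.2, the quantity $\delta^l=-\langle g_k^{\rm N},t\rangle$ satisfies*

$$\chi_k^2\lesssim\delta^l\lesssim\chi_k^2,\qquad|\delta-\delta^l|\lesssim\theta_k, \tag{4.3}$$

*and, for some $\kappa$ and all $\alpha\in[0,1]$,*

$$\theta(x_k+\alpha d)\le(1-\alpha)\theta_k+\kappa\alpha^2\|d\|^2,\qquad f(x_k+\alpha d)\le f_k-\alpha\delta+\kappa\alpha^2\|d\|^2. \tag{4.4}$$

**Proof.** The bounds (4.2) and (4.4), the last bound of (4.3) and the claims on $\Delta$ follow from Taylor's theorem and Lemma 4.2.

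Under AS.2, $\delta^t\ge0$ implies $-\langle g_k^{\rm N},t\rangle\ge\frac12\lambda\|t\|^2$. Inserting $\frac12\lambda t\in\mathcal C_k$ in (2.1) gives $\|t\|\le2\chi_k/\lambda$. Inserting $t$ itself gives $\delta^l\le\frac12(\chi_k^2+\|t\|^2)$. Finally, $t$ maximizes $\delta^t$ in Algorithm 2.2, so that $\delta^l\ge\delta^t\gtrsim\chi_k^2$ by (2.3). □

The following lemma says that the filter is only augmented near critical points. It covers calls to restoration as well.

**Lemma 4.4** *There is $b\in(0,\frac12)$ such that $\chi_k\lesssim\theta_k^b$ on $\mathcal H\cap\mathcal K$, for every regular set $\mathcal K$.*

**Proof.** *Algorithm 2.1.* Note that $\nu\in(\frac12,1)$. Set $\bar\psi=\min[\psi,1]$ and $b=\bar\psi-\nu$, so that $0<b<\frac12$ and $2b\le\bar\psi$. Suppose that $k\in\mathcal K$ is large, $\theta_k>0$ and $\chi_k\ge K\theta_k^b$, where $K\ge1$.

Each trial satisfying (2.5) has $\chi_k\min[\chi_k,\Delta]\gtrsim K\theta_k^{\bar\psi}$. If $K$ is large enough, (2.6) and (4.2) show that it satisfies the switching condition and

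$$\delta\gtrsim\chi_k\min[\chi_k,\Delta]. \tag{4.5}$$

It remains to exclude restoration. The first radius of the iteration satisfies (2.5). After a restoration this holds by construction. Otherwise the first bound of (4.2), at iteration $k-1$, gives $\Delta\gtrsim\sqrt{\theta_k}$, which is incompatible with $\Delta\lesssim\theta_k^\nu$.

Restoration can therefore only follow the rejection of a trial with $\Delta\lesssim\theta_k^\nu$. For that trial, $\theta(x_k+s)\lesssim\theta_k^{2\nu}$, which is below $\beta\theta_k$. Also $\Delta/\chi_k\to0$, so that $\rho\ge\eta_1$ by (4.2) and (4.5). The trial point improves on $x_k$ in both $f$ and $\theta$ and passes every test, a contradiction. Hence $k\in\mathcal F$.

*Algorithm 2.2.* Set $b=\frac14\min[1,(s_\theta-1)/s_f]$, and suppose that $k\in\mathcal K$ is large, $\theta_k>0$ and $\chi_k\ge\theta_k^b$. Then $\theta_k/\chi_k^2\to0$, $\delta\gtrsim\chi_k^2$ and $\|d\|\lesssim\chi_k$.

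By (4.4) there is $\kappa'>0$ such that each $\alpha\le\bar\alpha:=\kappa'\theta_k/\chi_k^2$ satisfies the Armijo condition and $\theta(x_k+\alpha d)\le\theta_k$. Such a trial point is acceptable for the filter. Moreover,

$$\gamma_0\bar\alpha\,\delta^{s_f}\gtrsim\theta_k\chi_k^{2(s_f-1)}\ge\theta_k^{(1+s_\theta)/2}.$$

Since $s_\theta>1$, every $\alpha\ge\gamma_0\bar\alpha$ satisfies the switching condition and exceeds $\alpha^{\min}$. Backtracking thus ends at such an $\alpha$, and $k\in\mathcal F$. □

### 4.2 A "true limit" result

We first reduce the question to the convergence of the objective values. The escape argument is the usual one for trust-region methods (Conn, Gould and Toint, 2000, Section 6.4).

**Lemma 4.5** *If $\{f_k\}$ converges, every regular limit point is critical.*

**Proof.** Let $x_*$ be a regular non-critical limit point. Regularity persists at nearby feasible points, and multipliers are locally bounded. Hence there is a closed ball $\mathcal B$ around $x_*$ whose feasible points are all regular and non-critical. The set $\mathcal K=\{k\mid x_k\in\mathcal B\}$ is regular. By Lemma 4.2, $\chi_k\gtrsim1$ on $\mathcal K$, and by Lemma 4.4 all large $k\in\mathcal K$ belong to $\mathcal F$.

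In Algorithm 2.1, each trial has $\theta_k^{\min[\psi,1]}=o(\min[1,\Delta])$. It therefore satisfies the switching condition and $\delta\gtrsim\min[1,\Delta]\gtrsim\|s\|$. In Algorithm 2.2, $\delta\gtrsim1$ and $d$ is bounded. In both cases,

$$f_k-f_{k+1}\gtrsim\|x_{k+1}-x_k\|\qquad(k\in\mathcal K).$$

Each late passage from near $x_*$ to the exterior of $\mathcal B$ thus decreases $f$ by a fixed amount. Since $\{f_k\}$ converges, $\mathcal K$ contains all large $k$. Then $\mathcal H$ is finite, and all filter entries have $\theta_j\ge\underline\theta$ for some $\underline\theta>0$.

In Algorithm 2.1, (4.2) now provides $\Delta_*>0$ such that every late trial with $\Delta\le\Delta_*$ has

$$\rho\ge\eta_2,\qquad\theta(x_k+s)\le\beta\underline\theta,\qquad f(x_k+s)\le f_k-\gamma\theta_k.$$

It is accepted without reducing the radius, so the radii are bounded away from zero.

In Algorithm 2.2, (4.4) provides $\alpha_*\in(0,1)$ such that, for large $k$, every $\alpha\in[\gamma_0\alpha_*,\alpha_*]$ passes all tests. The accepted step sizes are thus bounded away from zero.

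In either case $f_k-f_{k+1}\gtrsim1$, a contradiction. □

The filter allows $f$ to increase, but a sustained climb forces the infeasibility to decrease geometrically.

**Lemma 4.6** *Suppose that $f_{k+1}\le f_k+\omega(\theta_k)$ and $\theta_k\le\bar\theta$ for all $k\ge j$, where $\omega\ge0$ is nondecreasing. Then, for all $k>j$,*

$$f_k\le f_j+\sum_{i\ge0}\omega(\beta^i\bar\theta).$$

**Proof.** Set $k_0=k$. Given $k_i$, let $k_{i+1}$ be the last index in $[j,k_i)$ at which $f$ is smaller than $f_{k_i}$. The construction stops at some $k_p$, and then $f_{k_p}\le f_j$.

For $1\le i\le p$ we have $f_{k_i+1}\ge f_{k_{i-1}}>f_{k_i}$. Hence $k_i\in\mathcal H$ and

$$f_{k_{i-1}}\le f_{k_i}+\omega(\theta_{k_i}).$$

The later iterate $x_{k_{i-1}}$ is acceptable for $x_{k_i}$ but has a larger objective value, so that $\theta_{k_{i-1}}\le\beta\theta_{k_i}$. Thus $\theta_{k_i}\le\beta^{p-i}\bar\theta$, and summing over $i$ gives the result. □

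**Theorem 4.7** *Consider Algorithm 2.1 under AS.1, or Algorithm 2.2 under AS.1 and AS.2.*

(i) *Suppose that $f_{k+1}\le f_k+\omega(\theta_k)$ for large $k$, where $\omega\ge0$ is nondecreasing and $\int_0^1\omega(t)\,dt/t<\infty$. Then $\{f_k\}$ converges and every regular limit point is critical.*

(ii) *Suppose that AS.3 holds and that $f$ and $c$ are also $n+m$ times continuously differentiable. Then $\{f_k\}$ converges if and only if $\limsup(f_{k+1}-f_k)\le0$. In that case every limit point is critical.*

**Proof.** (i) The sum in Lemma 4.6 is at most $\int_0^{\bar\theta/\beta}\omega(t)\,dt/t$ divided by $\log(1/\beta)$, which vanishes with $\bar\theta$. Lemma 4.1 then gives $\limsup f_k\le\liminf f_k$, and Lemma 4.5 applies.

(ii) Necessity is clear. For sufficiency, suppose that $\liminf f_k<\limsup f_k$. For each subset $\mathcal A$ of the constraints, define

$$\ell_{\mathcal A}(x,y)=f(x)+\sum_{i\in\mathcal A}y_ic_i(x).$$

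The value of $f$ at a critical point of (1.1) is a critical value of some $\ell_{\mathcal A}$. A real $C^N$ function of at most $N$ variables has a null set of critical values (Morse, 1939). Some $\bar f$ strictly between the two limits is therefore not the value of $f$ at any critical point.

Infinitely many $k$ satisfy $f_k\le\bar f<f_{k+1}$. They belong to $\mathcal H$, and $f_k\to\bar f$ along them. By Lemmas 4.2 and 4.4 their limit points are critical, a contradiction. Hence $\{f_k\}$ converges, and Lemma 4.5 concludes the proof. □

**Corollary 4.8** *Suppose that AS.1, AS.3 and AS.4 hold. Then $\{f_k\}$ converges and every limit point is critical in each of the following cases:*

(i) *either algorithm, under AS.2;*

(ii) *Algorithm 2.1 with the ascent test, without AS.2.*

**Proof.** Only iterations in $\mathcal H$ can increase $f$. A restoration increases it by $O(\theta_k)$. In case (i), the other such iterations have steps of norm $O(\theta_k+\chi_k)=O(\theta_k^b)$, by Lemmas 4.3 and 4.4. In case (ii), they increase $f$ by at most $\kappa_a\sqrt{\theta_k}$. Theorem 4.7(i) applies with $\omega(t)=\kappa t^b$. □

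### 4.3 A "single limit" result

In this subsection AS.1–AS.4 hold and $f$ and $c$ are real analytic. By Corollary 4.8, $f_k$ tends to some $f_*$. We write

$$r_k=f_k-f_*,\qquad\sigma_k=\|x_{k+1}-x_k\|.$$

The inequality of Łojasiewicz (1963) states that, if $\ell$ is analytic near $z_0$, then $|\ell(z)-\ell(z_0)|^a\le\kappa\|\nabla\ell(z)\|$ near $z_0$, for some $a\in[\frac12,1)$ and $\kappa>0$.

**Lemma 4.9** *There is $a\in[\frac12,1)$ such that $|r_k|^a\lesssim\chi_k+\sqrt{\theta_k}$.*

**Proof.** Let $\mathcal A_k$ consist of the equalities and of the linearized inequalities active at $n_k+t_k^*$. Regard $y_k$ as indexed by $\mathcal A_k$. By (2.2), (4.1) and Lemma 4.2,

$$\|\nabla\ell_{\mathcal A_k}(x_k,y_k)\|\lesssim\theta_k+\chi_k,$$

$$|\ell_{\mathcal A_k}(x_k,y_k)-f_k|=|\langle g_k^{\rm N}+t_k^*,n_k+t_k^*\rangle|\lesssim\theta_k+\chi_k^2.$$

Let $Z_{\mathcal A}$ be the set of limits of $(x_k,y_k)$ along subsequences with $\mathcal A_k=\mathcal A$ and $\chi_k\to0$. By Lemma 4.2 and a diagonal argument, $Z_{\mathcal A}$ is compact, and $\ell_{\mathcal A}=f_*$ on it. Cover the sets $Z_{\mathcal A}$ by finitely many open neighbourhoods in which the Łojasiewicz inequality holds and $|\ell_{\mathcal A}-f_*|\le1$. Let $a$ be the largest of their exponents.

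There is $\epsilon>0$ such that $(x_k,y_k)$ lies in one of the neighbourhoods for $\mathcal A_k$ whenever $k$ is large and $\chi_k\le\epsilon$. Otherwise a subsequence would contradict the definition of $Z_{\mathcal A}$. For these $k$,

$$|r_k|^a\lesssim\theta_k+\chi_k+(\theta_k+\chi_k^2)^a\lesssim\chi_k+\sqrt{\theta_k}.$$

For the others the claim is immediate, since $r_k\to0$. □

When $\theta_k>0$, define

$$w_k=\frac{\theta_k}{\max[\theta_k,|r_k|]^a}.$$

This quantity will bound both the length of an iteration in $\mathcal H$ and the progress that it can undo. The next lemma is the key step.

**Lemma 4.10** *We have $\sum_{k\in\mathcal H}w_k<\infty$.*

**Proof.** Lemmas 4.4 and 4.9 give $|r_k|\lesssim\theta_k^{b/a}\le\theta_k^b$ on $\mathcal H$. Fix a large $\ell$ and set $h=\beta^\ell$. The numbers $r_k$, $k\in\mathcal H_\ell$, are $O(h^b)$, and are separated by more than $\gamma\beta h$ (Lemma 4.1). On each side of zero there are thus at most $N=O(h^{b-1})$ of them. The $i$-th closest to zero has $\max[\theta_k,|r_k|]\gtrsim ih$. Hence

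$$\sum_{k\in\mathcal H_\ell}w_k\lesssim\sum_{i=1}^N\frac h{(ih)^a}\lesssim(Nh)^{1-a}\lesssim\beta^{\ell b(1-a)}.$$

This is summable in $\ell$, and the remaining levels contain finitely many indices. □

For Algorithm 2.1, let $\mathcal W=\{k\in\mathcal F\mid f_k-f_{k+1}<\gamma\theta_k\}$. Acceptability for $x_k$ gives $\theta_{k+1}\le\beta\theta_k$ on $\mathcal W$. For Algorithm 2.2, let $\mathcal W$ be empty. Set $\mathcal S=\mathcal F\setminus\mathcal W$, and define $e_k=f_k-f_{k+1}$ on $\mathcal S$ and $e_k=\theta_k$ on $\mathcal H\cup\mathcal W$.

**Lemma 4.11** *Suppose that $\psi\ge1$ in Algorithm 2.1, or $\psi=1$ in Algorithm 2.2. Then*

$$\sigma_k\big(\chi_k+\sqrt{\theta_k}+\sqrt{e_k}\big)\lesssim e_k\qquad\text{and}\qquad f_{k+1}-f_k\lesssim\theta_k. \tag{4.6}$$

**Proof.** At restoration iterations both claims follow from AS.4, because $\chi_k$ is bounded. On $\mathcal F$ the second claim is trivial. We treat the remaining cases.

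*Algorithm 2.1.* Since $\|t\|\lesssim\min[\chi_k,\Delta]$, (2.6) gives $\|t\|^2\lesssim\chi_k\|t\|\lesssim\delta^t$. Hence

$$\sigma_k^2+\sigma_k\chi_k\lesssim\theta_k+\delta^t.$$

The first claim follows once $\theta_k+\delta^t\lesssim e_k$, and by (4.2) it suffices to bound $\theta_k$ and $\delta$ from above.

- On $\mathcal S$, $\theta_k\le e_k/\gamma$ and $\delta\le e_k/\eta_1$.
- On $\mathcal W$, $\delta<\gamma\theta_k/\eta_1$.
- On $\mathcal H$, $\delta<\kappa_\theta\theta_k^\psi\lesssim\theta_k$.

On $\mathcal H$, (4.2) also gives $f_{k+1}-f_k\le-\delta^t+O(\theta_k+\sigma_k^2)\lesssim\theta_k$.

*Algorithm 2.2.* Here $s_f=s_\theta>1$. On $\mathcal F$, the switching condition gives $\theta_k\lesssim\delta$. Then $\chi_k^2\lesssim\delta$ by (4.3), and $\sigma_k\lesssim\alpha\sqrt\delta$. Since $e_k\ge\eta_1\alpha\delta$, the first claim follows.

On $\mathcal H$, either $\delta\le\theta_k$, or $\delta>\theta_k$ and $\alpha\delta\le\kappa_\theta\theta_k(\theta_k/\delta)^{s_f-1}\le\kappa_\theta\theta_k$. In both cases $\alpha\chi_k^2\lesssim\theta_k$ by (4.3). With $\sigma_k\lesssim\alpha(\theta_k+\chi_k)$, this gives the first claim. The second follows from (4.4), because $-\delta\lesssim\theta_k$ and $\sigma_k^2\lesssim\theta_k$. □

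**Theorem 4.12** *Suppose that $f$ and $c$ are real analytic and that AS.1–AS.4 hold. Consider Algorithm 2.1 with $\psi\ge1$, or Algorithm 2.2 with $\psi=1$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a critical point of (1.1).*

**Proof.** Define the increasing function $\Phi(r)=\int_0^r|\tau|^{-a}d\tau$. For large $k\in\mathcal S$, Lemmas 4.9 and 4.11 give

$$\Phi(r_k)-\Phi(r_{k+1})\ge\frac{e_k}{(|r_k|+e_k)^a}\ge\frac{e_k}{|r_k|^a+\sqrt{e_k}}\gtrsim\sigma_k. \tag{4.7}$$

On $\mathcal W$, the left-hand side is nonnegative.

On $\mathcal H$ we have $r_{k+1}\le r_k+\kappa\theta_k$ for some $\kappa>0$. If $|r_k|\ge2\kappa\theta_k$, the increase of $\Phi$ is at most $\kappa\theta_k(|r_k|/2)^{-a}$. Otherwise it is $O(\theta_k^{1-a})$. In both cases

$$\Phi(r_{k+1})-\Phi(r_k)\lesssim w_k. \tag{4.8}$$

The sequence $\Phi(r_k)$ is bounded. Summing (4.7) and (4.8) and using Lemma 4.10, we obtain $\sum_{\mathcal S}\sigma_k<\infty$.

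On $\mathcal H\cup\mathcal W$, Lemmas 4.9 and 4.11 give

$$\sigma_k\lesssim\frac{\theta_k}{\chi_k+\sqrt{\theta_k}}\lesssim\min\big[w_k,\sqrt{\theta_k}\,\big]. \tag{4.9}$$

Thus $\sum_{\mathcal H}\sigma_k<\infty$.

It remains to treat $\mathcal W$. Consider a maximal block $j+1,j+2,\dots$ of consecutive indices in $\mathcal W$. On it, $\theta_{j+i}\le\beta^{i-1}\theta_{j+1}$. By (4.9) each block has finite total length, so we may assume that $j$ is large. If $j$ is not a restoration, then $\theta_{j+1}\lesssim\sigma_j^2$, and the block has total length $O(\sigma_j)$.

If $j$ is a restoration, AS.4 gives $\theta_{j+1}\lesssim\theta_j$ and $|r_{j+1}-r_j|\lesssim\theta_j$. The decreases of $f$ in the block are below $\gamma\theta_{j+i}$, so $|r_{j+i}-r_j|\lesssim\theta_j$ throughout. With $\xi_i=\theta_{j+i}/\theta_j\lesssim\beta^i$, we deduce that

$$\max[\theta_{j+i},|r_{j+i}|]\gtrsim\xi_i\max[\theta_j,|r_j|],\qquad\text{and so}\qquad w_{j+i}\lesssim\xi_i^{1-a}w_j.$$

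By (4.9) the block has total length $O(w_j)$. Summing over the blocks gives $\sum_{\mathcal W}\sigma_k<\infty$. The iterates therefore converge, and their limit is critical by Corollary 4.8. □

### 4.4 The other switching exponents

**Theorem 4.13** *Fix admissible constants with $\psi<1$ in either algorithm, or with $\psi>1$ in Algorithm 2.2. There is a polynomial problem with four variables and one equality constraint, and a choice of $x_0$ and $\{H_k\}$, for which AS.1–AS.4 hold, no step is rejected, and the limit points of the iterates fill a line segment.*

**Proof.** Let $p\ge4$ be even and $\epsilon=1/(p-1)$. In the variables $(u,v,z,w)$, set

$$F=v^2+z^p,\qquad c=w+z^jv^2,\qquad f=F-yc,$$

where $(j,y)=(2,0)$ if $\psi<1$ and $(j,y)=(0,1)$ if $\psi>1$. Every feasible point is regular.

We number the iterations from a large index $k_0$ and prescribe

$$v_k=(-1)^k/k,\qquad z_k=k^{-\epsilon},\qquad u_{k+1}=u_k\pm1/k.$$

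The sign is chosen so that $u_k$ sweeps back and forth across $[0,1]$. The $w$-components are determined by linear feasibility of the steps, with $c_{k_0}=4k_0^{-2-j\epsilon}$. The linearization error of $z^jv^2$ then gives

$$\theta_k=c_k=4k^{-2-j\epsilon}(1+O(1/k)).$$

The limit set is $[0,1]\times\{(0,0,0)\}$.

Let $\zeta_k$ be the $(u,v,z)$-part of the step and $q_k=-\nabla_{(u,v,z)}F(x_k)$. Both have norms of exact order $1/k$. With $A_k=(1+\epsilon)k^{-2-\epsilon}$, direct expansion gives

$$\langle q_k,\zeta_k\rangle=4k^{-2}+A_k+O(k^{-3}),\qquad f_k-f_{k+1}=A_k+O(k^{-3}). \tag{4.10}$$

Define

$$B_k=I-\frac{\zeta_k\zeta_k^T}{\|\zeta_k\|^2}+\frac{q_kq_k^T}{\langle q_k,\zeta_k\rangle},\qquad H_k=\begin{pmatrix}B_k&0\\0&0\end{pmatrix}.$$

The matrices $B_k$ are positive semidefinite and bounded. Their determinants $\langle q_k,\zeta_k\rangle/\|\zeta_k\|^2$ are bounded away from zero, so AS.2 holds. Since $B_k\zeta_k=q_k$, the prescribed step minimizes $m_k$ among linearly feasible steps. For large $k_0$, it lies in any fixed trust region and (2.5) holds. We keep the radius constant.

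If $\psi<1$, choose $p$ with $(1+\epsilon)\psi<1$. Then $\delta=O(k^{-2})=o(\theta_k^\psi)$, so the switching condition fails. By (4.10), $f_k-f_{k+1}\ge\gamma\theta_k$ for all $k\ge k_0$. Each trial point is therefore acceptable for all earlier iterates, and is accepted.

If $\psi>1$, choose $p$ with $2+\epsilon<2\psi$. Then $\delta=\langle q_k,\zeta_k\rangle-c_k=A_k+O(k^{-3})$, so that $\theta_k^\psi=o(\delta)$ and $(f_k-f_{k+1})/\delta\to1$. The switching and Armijo conditions hold with $\alpha=1$, and the filter remains empty.

Restoration is never called, so AS.4 holds trivially. □

### 4.5 Comments

1. Assumption AS.4 is easy to meet. Near a regular point, a normal step has length $O(\theta)$ and leaves an infeasibility $O(\theta^2)$. A restoration made of repeated normal steps thus moves $O(\theta_k)$ in total. It reaches an acceptable point after finitely many steps, since all filter entries are infeasible.

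2. The minimizer in Section 3 is degenerate. The reduced Hessians there are positive definite but not uniformly so, which is how the example avoids Corollary 4.8. A code with a positive stopping tolerance would stop near the minimizer. The example concerns the infinite sequence to which convergence theorems refer.

3. The matrices in Theorem 4.13 are admissible, but we do not claim that a particular quasi-Newton update generates them. Likewise, our results concern Algorithm 2.2, and not the IPOPT code with its barrier loop, correction steps and heuristics.

4. The two algorithms differ for $\psi>1$ for one reason. Algorithm 2.1 requires acceptability for $x_k$ even when the switching condition holds, and this makes the infeasibility decrease geometrically on $\mathcal W$.

5. The fast local convergence theory of Wächter and Biegler (2005*b*) requires $s_f>2s_\theta$, that is $\psi<\frac12$. This lies in the range covered by Theorem 4.13. There is no contradiction, since that theory assumes a nondegenerate solution.

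## 5 Conclusion and perspectives

The standard filter methods can have non-critical limit points, even with exact Newton steps and no restoration. For smooth problems with regular limit points, this requires increases of the objective that do not tend to zero. Local restoration together with uniformly convex models, or with the ascent test in the trust-region case, rules them out. For analytic data, local restoration and uniformly convex models, the switching exponent decides whether convergence of the iterates can be guaranteed.

We have not obtained rates of convergence, nor a single-limit theorem for indefinite models. A further question is whether the counting argument of Lemma 4.10 survives when the filter is reset along a sequence of barrier subproblems.
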